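# A Short Proof of a Corrected Implicit Equation for Euclidean Distance Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Euclidean Distance Matrix, Completion Problems, Semidefinite Least Squares, Strict Feasibility.

**Abstract**

A partial matrix of squared distances, if it can be completed at all, has a unique completion whose Gram matrix $X^*$, based at the first point, has least norm. Al-Homidan and Wolkowicz state that $X^*=[\mathcal A^*(y)]_+$, where $y$ is the unique root of $\mathcal A([\mathcal A^*(y)]_+)=b$. As stated this is false: we give four-point instances with no root and with infinitely many.

We give a short proof of the correct statement. Every root yields $X^*$, and a root exists if some feasible matrix is positive definite. For arbitrary feasible data, the same holds once $\mathcal A^*(y)$ is compressed to the range of a feasible matrix of maximum rank. The proof writes one quadratic function in two ways, and it uses no duality theorem, separation theorem or derivative. Separately, standard convex analysis shows that the root is unique for almost all feasible data.

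## 1 Introduction

A symmetric $n\times n$ matrix $D$ is a *Euclidean distance matrix*, EDM, if $D_{ij}=\|p_i-p_j\|^2$ for some points $p_1,\dots,p_n$ in a Euclidean space. Suppose that values $d_{ij}\ge0$ are prescribed on a set $S$ of $m$ pairs $i<j$. Let $a_1=0$ and $a_i=e_{i-1}\in\mathbb R^{n-1}$ for $i\geq2$. For symmetric $X$ of order $n-1$, define

$$\mathcal L(X)_{ij}:=(a_i-a_j)^TX(a_i-a_j),\qquad \mathcal A(X):=\big(\sqrt2\,\mathcal L(X)_{ij}\big)_{ij\in S},\qquad b:=\big(\sqrt2\,d_{ij}\big)_{ij\in S}.$$

The exact completion problem of Al-Homidan and Wolkowicz [1] is

$$\text{(EDMC)}\qquad \min\ \tfrac12\|X\|^2\quad\text{subject to}\quad \mathcal A(X)=b,\quad X\succeq0. \tag{1.1}$$

If (1.1) is feasible, it has a unique optimum $X^*$, and the completion is $D=\mathcal L(X^*)$. We call (1.1) *strictly feasible* if it has a positive definite feasible matrix.

The main result of [1] on this problem is its Theorem 5.2. It asserts that, whenever (1.1) is feasible, the *implicit equation*

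$$\mathcal A\big([\mathcal A^*(y)]_+\big)=b \tag{1.2}$$

has a unique root $y$, and that $D=\mathcal L([\mathcal A^*(y)]_+)$. Here $[\,\cdot\,]_+$ is the projection onto the positive semidefinite cone.

**That statement is false, so what we prove is a corrected form of it.** The argument in [1] starts from Lagrange multipliers, which need not exist (Example 5.1). It does not address uniqueness, which can fail even under strict feasibility (Example 5.2). We prove the following.

1. Every root of (1.2) gives the optimal completion, and a root exists under strict feasibility (Theorem 3.1).
2. Under feasibility alone, a compressed form of (1.2) has a root, and every root gives the optimal completion (Theorem 3.3).
3. Equation (1.2) has exactly one root for almost every feasible $b$, but never when strict feasibility fails (Proposition 4.1).

Item 3 shows that the strict feasibility hypothesis in Item 1 excludes no instance for which the statement in [1] is true.

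Items 1 and 2 are known results, and our contribution is their proof. Formulas of this type come from constrained approximation in Hilbert space [3, 11]; for the version on a face, see [2, 4]. The semidefinite case is treated by Malick [10] and surveyed in [7]. The closest recent work is by Im, Jung, Torregrosa-Belén and Wolkowicz [8, Theorems 3.1 and 3.2], who also study unattained duals and unbounded sets of roots. Pouchol, Trélat and Zhang [12] treat general cones by Fenchel–Rockafellar duality.

The earlier proofs known to us take one of two routes. The first obtains multipliers from a general duality theorem and then applies Moreau's decomposition, as in [8]. The second shows that $\frac12\|[\mathcal A^*(y)]_+\|^2-b^Ty$ is differentiable, computes its gradient, and proves separately that its minimum is attained; see [7, Section 2.2]. Our proof needs only a minimum on a compact set, the normal equations, and the spectral formula for $[\,\cdot\,]_+$. Remark 3.2 says which of its ingredients are borrowed.

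### 1.1 Outline

Section 2 contains two standard facts, with proofs. The main argument is in Section 3. Section 4 deals with uniqueness, and Section 5 gives the two counterexamples.

### 1.2 Notation

The space $\mathcal S^{n-1}$ of real symmetric matrices of order $n-1$ carries the inner product $\langle X,Y\rangle=\operatorname{trace}XY$ and its norm $\|\cdot\|$. The positive semidefinite cone is $\mathcal P$. Range and null space are written $\mathcal R$ and $\mathcal N$, and $e_i$ is the $i$-th unit vector. The adjoint of $\mathcal A$ is

$$\mathcal A^*(y)=\sqrt2\sum_{ij\in S}y_{ij}\,(a_i-a_j)(a_i-a_j)^T. \tag{1.3}$$

For symmetric $B$, the matrix $B_+$ is obtained by replacing the negative eigenvalues with zero, and $B_-:=(-B)_+$. Thus $B=B_+-B_-$ and $B_+B_-=0$.

## 2 Geometry of the Two Cones

The first lemma is the classical Gram correspondence [14].

**Lemma 2.1** *The map $\mathcal L$ is a bijection from $\mathcal S^{n-1}$ to the symmetric $n\times n$ matrices with zero diagonal, and it takes $\mathcal P$ onto the set of EDMs. In particular, $\mathcal A$ is onto.*

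**Proof.** The inverse is $X_{i-1,j-1}=\frac12(D_{1i}+D_{1j}-D_{ij})$. If $X=P^TP$, then $\mathcal L(X)_{ij}=\|Pa_i-Pa_j\|^2$. Every configuration, translated so that $p_1=0$, has the form $Pa_1,\dots,Pa_n$. ■

**Lemma 2.2** *Let $B=X-\Lambda$, where $X,\Lambda\succeq0$ and $\langle X,\Lambda\rangle=0$. Then $X$ is the unique nearest point to $B$ in $\mathcal P$. Consequently, $B_+$ is this nearest point, and $X=B_+$.*

**Proof.** For $Y\succeq0$ we have $\|Y-B\|^2=\|Y-X\|^2+2\langle Y,\Lambda\rangle+\|\Lambda\|^2$. This is at least $\|\Lambda\|^2$, with equality exactly when $Y=X$. The decomposition $B=B_+-B_-$ also satisfies the hypotheses. ■

## 3 Optimality Conditions for EDMC

### 3.1 The Implicit Equation

The next theorem uses nothing about $\mathcal A$ except linearity. In particular, $\mathcal A$ need not be onto.

**Theorem 3.1** *Let $\mathcal A:\mathcal S^{n-1}\to\mathbb R^m$ be any linear map, and let $b\in\mathbb R^m$.*

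1. *If $y$ is a root of (1.2), then $[\mathcal A^*(y)]_+$ is the unique optimum of (1.1).*
2. *If $\mathcal A(Z)=b$ for some $Z\succ0$, then (1.2) has a root.*

**Proof.** (1.) Put $W=\mathcal A^*(y)$. For every $Y$,

$$\|Y-W\|^2=\|Y\|^2-2y^T\mathcal A(Y)+\|W\|^2. \tag{3.1}$$

So $\|Y-W\|^2$ and $\|Y\|^2$ differ by a constant on the feasible set. The matrix $W_+$ is feasible by (1.2), and it is the unique minimizer of $\|Y-W\|^2$ over all of $\mathcal P$. Hence it is the unique optimum.

(2.) For $W\in\mathcal R(\mathcal A^*)$ and $\Lambda\succeq0$, let

$$g(W,\Lambda):=\|W+\Lambda-Z\|^2+2\langle\Lambda,Z\rangle \tag{3.2}$$

$$\phantom{g(W,\Lambda):}=\|W+\Lambda\|^2-2\langle W,Z\rangle+\|Z\|^2. \tag{3.3}$$

Both terms of (3.2) are nonnegative, and $\langle\Lambda,Z\rangle\ge\lambda_{\min}(Z)\|\Lambda\|$. An upper bound on $g$ therefore bounds first $\Lambda$ and then $W$. So $g$ attains its minimum, say at $(W,\Lambda)$ with $W=\mathcal A^*(y)$.

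By (3.2), $W$ is the point of the subspace $\mathcal R(\mathcal A^*)$ nearest to $Z-\Lambda$. The normal equations give $\mathcal A(W+\Lambda)=\mathcal A(Z)=b$.

By (3.3), $\Lambda$ is the point of $\mathcal P$ nearest to $-W$. Thus $\Lambda=W_-$, that is, $W+\Lambda=W_+$.

Together these give $\mathcal A(W_+)=b$, which is (1.2). ■

**Remark 3.2** *Item 1 is the usual Lagrangian sufficiency argument. Up to an additive constant and the factor $-2$, the function $g$ is the Lagrangian dual objective; see [1, (5.17)] and [8, (3.1)]. Bounding $\Lambda$ by pairing it with $Z$ is the standard use of Slater's condition. Alternating the two partial minimizations of $g$ is the dual description of Dykstra's algorithm [5, 6].*

*The simplification is to keep $\Lambda$ as a variable and complete the square about $Z$. Attainment is then immediate, and each half of (1.2) is read off from one of the two forms of $g$. We have not seen the proof arranged in this way.*

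### 3.2 Arbitrary Feasible Data

We return to the map $\mathcal A$ of Section 1. The device below is facial reduction [2]. Since Theorem 3.1 does not require surjectivity, no redundant constraints have to be removed.

**Theorem 3.3** *Suppose that EDMC is feasible. Let $Z$ be a feasible matrix of maximum rank, and let $\Pi$ be the orthogonal projection onto $\mathcal R(Z)$. Then*

$$\mathcal A\big([\Pi\mathcal A^*(y)\Pi]_+\big)=b \tag{3.4}$$

*has a root, and for every root $y$ the optimal completion is $D=\mathcal L([\Pi\mathcal A^*(y)\Pi]_+)$. Under strict feasibility, $\Pi=I$ and (3.4) is (1.2).*

**Proof.** If $Y$ is feasible, then so is $\frac12(Y+Z)$, whose null space is $\mathcal N(Y)\cap\mathcal N(Z)$. Maximality of the rank forces $\mathcal N(Z)\subseteq\mathcal N(Y)$, so $Y=\Pi Y\Pi$.

Define $\mathcal B(X):=\mathcal A(\Pi X\Pi)$, so that $\mathcal B^*(y)=\Pi\mathcal A^*(y)\Pi$. The range of $[\mathcal B^*(y)]_+$ lies in $\mathcal R(\Pi)$, so $\mathcal A$ and $\mathcal B$ agree on this matrix. Hence (3.4) is equation (1.2) for $\mathcal B$.

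The matrix $Z+I-\Pi$ is positive definite, and $\mathcal B(Z+I-\Pi)=b$. By Theorem 3.1 a root exists, and for every root, $[\mathcal B^*(y)]_+$ has least norm in $\{X\succeq0:\mathcal B(X)=b\}$. This set contains the feasible set of EDMC, which contains $[\mathcal B^*(y)]_+$ by (3.4). Therefore $[\mathcal B^*(y)]_+=X^*$. ■

The explicit solution in [1, Corollary 5.3] remains valid as stated.

**Corollary 3.4** *If $y=(\mathcal A\mathcal A^*)^{-1}b$ is nonnegative, then the optimal completion is $D=\mathcal L(\mathcal A^*(y))$.*

**Proof.** The inverse exists by Lemma 2.1. By (1.3), $\mathcal A^*(y)\succeq0$, so $y$ is a root of (1.2). Apply Item 1 of Theorem 3.1. ■

## 4 Uniqueness of the Root

The matrix $X^*$ is always unique, but $y$ need not be. This section is not used in Section 3, and its arguments are the usual ones for multipliers; compare [8] and [9, Theorem 2.4]. We use two textbook results [13, Theorems 11.3, 25.1 and 25.5].

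- If a point $b$ lies outside a nonempty convex set $C\subseteq\mathbb R^m$, then some $u\neq0$ satisfies $u^Tc\ge u^Tb$ for all $c\in C$.
- A proper convex function on $\mathbb R^m$ has exactly one subgradient at almost every interior point of its domain.

The set $\mathcal A(\mathcal P)$ of feasible data is a convex cone. It has nonempty interior because $\mathcal A$ is onto.

**Proposition 4.1** *Let $b\in\mathcal A(\mathcal P)$.*

1. *If strict feasibility fails, then (1.2) has either no root or infinitely many.*
2. *If $X^*$ is nondegenerate, meaning that $\mathcal A^*(u)X^*=0$ only for $u=0$, then (1.2) has exactly one root.*
3. *For Lebesgue almost every $b\in\mathcal A(\mathcal P)$, equation (1.2) has exactly one root.*

**Proof.** (1.) Separate $b$ from $\{\mathcal A(Y):Y\succ0\}$ by a vector $u\ne0$, and put $U=\mathcal A^*(u)$. By continuity, $\langle U,Y\rangle\ge u^Tb=\langle U,X^*\rangle$ for all $Y\succeq0$. Scaling $Y$ gives $U\succeq0$, and then $Y=0$ gives $\langle U,X^*\rangle=0$.

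If $y$ is a root, then $\mathcal A^*(y)=X^*-\Lambda$ with $\Lambda=[\mathcal A^*(y)]_-$. Hence $\mathcal A^*(y-tu)=X^*-(\Lambda+tU)$. By Lemma 2.2, $y-tu$ is a root for every $t\ge0$.

(2.) If strict feasibility failed, the vector $u$ above would satisfy $\mathcal A^*(u)X^*=0$. So strict feasibility holds, and a root exists. Every root satisfies $\mathcal A^*(y)X^*=(X^*)^2$, and this determines $y$.

(3.) The boundary of a convex set has measure zero, so we may take $b$ in the interior of $\mathcal A(\mathcal P)$. Then $b-\varepsilon\mathcal A(I)=\mathcal A(Y)$ for some $\varepsilon>0$ and $Y\succeq0$. Thus $Y+\varepsilon I\succ0$ is feasible, and a root exists.

Let $v(c)$ be the optimal value of (1.1) with right-hand side $c$. This is a proper convex function with domain $\mathcal A(\mathcal P)$. For any root $y$, equation (3.1) and Lemma 2.2 give

$$\tfrac12\|Y\|^2-y^T\mathcal A(Y)\ \ge\ v(b)-y^Tb\qquad\text{for all }Y\succeq0.$$

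Hence $v(c)\ge v(b)+y^T(c-b)$ for all $c$. So every root is a subgradient of $v$ at $b$, and for almost every $b$ there is only one. ■

## 5 Two Examples

In both examples $n=4$, the prescribed distances are positive, and the graph of $S$ is connected.

**Example 5.1 (Feasible, with no root)** Prescribe $d_{12}=d_{13}=1$ and $d_{23}=d_{24}=4$. The first three values force $w^TXw=0$ for $w=(1,1,0)^T$, and hence $Xw=0$. The feasible matrices are therefore

$$X(t)=\begin{pmatrix}1&-1&t\\-1&1&-t\\t&-t&3+2t\end{pmatrix},\qquad t^2\le3+2t.$$

The squared norm $4+4t^2+(3+2t)^2$ is least at $t=-\frac34$. So $X^*_{23}=\frac34$, and $\mathcal N(X^*)$ is spanned by $w$.

By Theorem 3.1, a root would satisfy $[\mathcal A^*(y)]_+=X^*$, and so $\mathcal A^*(y)=X^*-\lambda ww^T$ for some $\lambda\geq0$. The $(2,3)$ entry on the right is $\frac34$. The same entry on the left is $0$ by (1.3), because the pair $(3,4)$ is not in $S$. Hence there is no root.

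**Example 5.2 (Strictly feasible, with infinitely many roots)** Prescribe the four-cycle $d_{12}=d_{14}=1$, $d_{23}=d_{34}=16$. The matrix $\operatorname{Diag}(1,15,1)\succ0$ is feasible. So is $xx^T$, where $x=(1,-3,1)^T$. Let

$$(y_{12},y_{23},y_{34},y_{14})=\tfrac{11}{8\sqrt2}\,(-4-4s,\ 3+s,\ 3-s,\ -4+4s).$$

Then $\mathcal A^*(y)=\frac{11}{8}W_s$, where

$$W_s=\begin{pmatrix}-1-3s&-3-s&0\\-3-s&6&-3+s\\0&-3+s&-1+3s\end{pmatrix}.$$

We have $W_sx=8x$, $\operatorname{trace}W_s=4$ and $\det W_s=24-88s^2$. The two eigenvalues other than $8$ thus have sum $-4$ and product $3-11s^2$. Both are nonpositive when $s^2\le\frac3{11}$. Since $\|x\|^2=11$, we get $[\mathcal A^*(y)]_+=xx^T$ for all such $s$, and each of these gives a different root.

## 6 Conclusion

Under strict feasibility, the implicit equation follows by minimizing one quadratic function and reading it as two nearest point problems. For all other feasible data, the same argument applies after compression by $\Pi$; we do not address the computation of $\Pi$. The existence of a unique root, claimed in [1] for all feasible data, holds for almost all such data but not for all.

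## References

[1] S. AL-HOMIDAN and H. WOLKOWICZ. Approximate and exact completion problems for Euclidean distance matrices using semidefinite programming. Research Report CORR 2004-15, University of Waterloo, 2004. Published in *Linear Algebra Appl.*, 406:109–141, 2005. Our quotations and numbering refer to the report.

[2] J.M. BORWEIN and H. WOLKOWICZ. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83:495–530, 1981.

[3] C.K. CHUI, F. DEUTSCH, and J.D. WARD. Constrained best approximation in Hilbert space. *Constr. Approx.*, 6:35–64, 1990.

[4] F. DEUTSCH, W. LI, and J.D. WARD. A dual approach to constrained interpolation from a convex subset of Hilbert space. *J. Approx. Theory*, 90:385–414, 1997.

[5] N. GAFFKE and R. MATHAR. A cyclic projection algorithm via duality. *Metrika*, 36:29–54, 1989.

[6] S.-P. HAN. A successive projection method. *Math. Programming*, 40:1–14, 1988.

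[7] D. HENRION and J. MALICK. Projection methods in conic optimization. arXiv:1103.1511, 2011.

[8] H. IM, W.L. JUNG, D. TORREGROSA-BELÉN, and H. WOLKOWICZ. Projection, degeneracy, and singularity degree for spectrahedra. arXiv:2407.06408, version of June 2026.

[9] M. LAURENT and A. VARVITSIOTIS. Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property. arXiv:1301.6616, 2013.

[10] J. MALICK. A dual approach to semidefinite least-squares problems. *SIAM J. Matrix Anal. Appl.*, 26:272–284, 2004.

[11] C.A. MICCHELLI and F.I. UTRERAS. Smoothing and interpolation in a convex subset of a Hilbert space. *SIAM J. Sci. Statist. Comput.*, 9:728–746, 1988.

[12] C. POUCHOL, E. TRÉLAT, and C. ZHANG. Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel-Rockafellar duality. arXiv:2603.11859, 2026.

[13] R.T. ROCKAFELLAR. *Convex Analysis*. Princeton University Press, 1970.

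[14] I.J. SCHOENBERG. Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espaces distanciés vectoriellement applicable sur l'espace de Hilbert". *Ann. of Math.*, 36:724–732, 1935.
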